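# A Short Proof of the Rahmati–Duman Upper Bound on the Capacity of Non-Binary Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_q(d)$ be the capacity of the $q$-ary channel that deletes each symbol independently with probability $d$. Rahmati and Duman showed that $C_{2K}(d)\le C_2(d)+(1-d)\log K$ for every positive integer $K$. Their proof splits the input among $K$ binary subchannels of random lengths, and then needs a separate result to compare finite-length transmission with capacity. This note gives a proof that needs neither step. Each symbol is written as a bit together with a $K$-ary label. The bits, left in their original order, pass through a single binary deletion channel of fixed input length, and each surviving label adds at most $\log K$ bits of information. The proof uses only the chain rule and the bound on entropy by the logarithm of the number of outcomes. It gives the inequality at every block length, with no remainder term.

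## I. Introduction

A non-binary deletion channel describes a link that loses whole symbols, such as packets, without telling the receiver which ones are missing [1]. When the losses are independent and identically distributed (i.i.d.) with probability $d$, marking their positions yields an erasure channel. Hence the capacity for an alphabet of size $q$ satisfies $C_q(d)\le(1-d)\log q$. For even alphabet sizes, Rahmati and Duman [2] sharpened this to

$$
C_{2K}(d)\le C_2(d)+(1-d)\log K, \tag{1}
$$

which turns every binary upper bound into a $2K$-ary one.

This note proves (1), for all $K\ge1$ and $0\le d\le1$, in a few lines. The proof rests on one observation: keeping one bit of each symbol and then applying a deletion pattern gives the same word as performing these operations in the opposite order. The inequality belongs to [2]. The contribution here is the simpler proof, together with the finite-length form that it yields.

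Section II reviews earlier work, including the original proof. Section III sets up the channel and splits its symbols into bits and labels. Section IV contains the proof, Section V records some consequences, and Section VI concludes.

## II. Previous Works

Dobrushin [3] established the coding theorem for channels with synchronization errors, and Cheraghchi and Ribeiro [4] survey the later capacity results. In the binary case, Fertonani and Duman [5] obtained upper bounds by computing the capacities of genie-aided channels. A recent computer-assisted preprint of Soysal [6] gives $C_2(d)\le(1-d)/4$ for $0.65\le d<1$. For larger alphabets, Diggavi and Grossglauser [1] derived achievable rates, and Tavakoli, Nguyen and Bose [7] studied bounds at finite block length.

The closest work is the proof of (1) in [2]. It groups the $2K$ letters into $K$ pairs and sorts the input into $K$ binary subsequences, one for each pair. It then takes four steps.

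1. The mutual information is expanded into $K+1$ terms. Conditional independence bounds the first $K$ terms by the mutual informations of the individual subchannels.
2. The subsequences have random lengths, so each of these terms is conditioned on a length. This costs $\log(N+1)$ per subchannel, where $N$ is the block length.
3. An inequality from [5] compares each finite-length term with $C_2(d)$. This costs another $\log(N+1)$ per subchannel.
4. The last term, which describes how the outputs interleave, is bounded using a multinomial estimate, a Hessian computation and Jensen's inequality.

According to its abstract, the journal version [8] also treats the non-binary channel by fragmenting the input into subsequences. I am not aware of an earlier proof of (1) by a different method.

The proof below keeps from [2] the idea of accounting separately for the bits and for the labels of the pairs. Applying the chain rule to the components of a symbol is a standard device in multilevel coding [9], [10]. Step 4 is replaced by the usual count of words of a given length, which is used, for example, to prove the erasure bound in [7, Theorem 1]. That replacement could also be made within the argument of [2], but it would leave steps 1–3 in place. The main change is that the bits are never sorted by label, and this removes the need for those three steps.

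## III. Preliminaries

### A. Channel Model

Logarithms are to base 2. Let $\mathbf X$ be a random word of length $N$ over an alphabet of size $q$. Let $S\subseteq\{1,\dots,N\}$ be the set of surviving positions. It is independent of $\mathbf X$ and contains each position independently with probability $1-d$.

For any word $\mathbf w$ of length $N$, let $\mathbf w_S$ be the word formed by its entries in the positions $S$, taken in order and without the positions attached. The channel output is $\mathbf Y=\mathbf X_S$. Its length $M=|S|$ has mean $E\{M\}=N(1-d)$. Define

$$
C_{q,N}(d)=\frac1N\max_{P(\mathbf X)}I(\mathbf X;\mathbf X_S),
\qquad
C_q(d)=\lim_{N\to\infty}C_{q,N}(d). \tag{2}
$$

This is the expression for capacity used in [2]. For $d<1$, Dobrushin's theorem states that the limit exists and equals the supremum of the rates of reliable transmission (see [3] or [4, Theorem 3]). For $d=1$, all of these quantities are zero.

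### B. Symbols as Bits with Labels

The names of the letters do not affect (2), so for $q=2K$ take the alphabet to be $\{0,1\}\times\{1,\dots,K\}$. An input is then a pair $\mathbf X=(\mathbf A,\mathbf B)$, where $\mathbf A\in\{0,1\}^N$ lists the bits and $\mathbf B\in\{1,\dots,K\}^N$ lists the labels. Their joint distribution is arbitrary.

A bit and its label survive or are deleted together, so $\mathbf Y=(\mathbf A_S,\mathbf B_S)$. The chain rule gives

$$
I(\mathbf X;\mathbf Y)=I(\mathbf X;\mathbf A_S)+I(\mathbf X;\mathbf B_S\mid\mathbf A_S). \tag{3}
$$

## IV. A Short Proof of the Upper Bound on $C_{2K}(d)$

**Theorem 1.** *For i.i.d. deletions with probability $d\in[0,1]$, and for all positive integers $K$ and $N$,*

$$
C_{2K,N}(d)\le C_{2,N}(d)+(1-d)\log K. \tag{4}
$$

*Consequently, $C_{2K}(d)\le C_2(d)+(1-d)\log K$.*

The following lemmas bound the two terms of (3).

**Lemma 1.** *Every input distribution satisfies $I(\mathbf X;\mathbf A_S)\le N\,C_{2,N}(d)$.*

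*Proof.* Given $\mathbf A$, the word $\mathbf A_S$ is a function of $S$, and $S$ is independent of $(\mathbf A,\mathbf B)$. Thus $I(\mathbf B;\mathbf A_S\mid\mathbf A)=0$, and

$$
I(\mathbf X;\mathbf A_S)=I(\mathbf A;\mathbf A_S)\le N\,C_{2,N}(d).
$$

The inequality is the definition (2), since $\mathbf A$ is a binary word of length $N$ that is independent of $S$. ∎

**Lemma 2.** *Every input distribution satisfies $I(\mathbf X;\mathbf B_S\mid\mathbf A_S)\le N(1-d)\log K$.*

*Proof.* The words $\mathbf A_S$ and $\mathbf B_S$ have the same length $M$. Once $\mathbf A_S$ is given, $M$ is known and $\mathbf B_S$ has at most $K^M$ possible values. Therefore

$$
I(\mathbf X;\mathbf B_S\mid\mathbf A_S)\le H(\mathbf B_S\mid\mathbf A_S)\le E\{M\}\log K=N(1-d)\log K. \qquad ∎
$$

### A. Proof of Theorem 1

By (3) and the two lemmas, every input distribution satisfies

$$
I(\mathbf X;\mathbf Y)\le N\,C_{2,N}(d)+N(1-d)\log K.
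$$

Maximizing over $P(\mathbf X)$ and dividing by $N$ gives (4). Letting $N\to\infty$ gives the inequality between the capacities. ∎

## V. Some Implications

Nothing in this section is needed for Theorem 1.

*A smaller remainder at finite length.* Before taking the limit, the proof in [2] reaches

$$
I(\mathbf X;\mathbf Y)\le N C_2(d)+N(1-d)\log K+2K\log(N+1).
$$

It does so using the known estimate $C_{2,N}(d)\le C_2(d)+\log(N+1)/N$ (see [5] or [4, Eq. (7)]). Inserting the same estimate into (4) gives

$$
I(\mathbf X;\mathbf Y)\le N C_2(d)+N(1-d)\log K+\log(N+1),
$$

in which the remainder does not depend on the alphabet size.

*Other base alphabets.* The proof never uses the fact that the first component of a symbol has exactly two values. Replacing $\{0,1\}$ by a set of size $q$ gives

$$
C_{qK}(d)\le C_q(d)+(1-d)\log K \tag{5}
$$

for all positive integers $q$ and $K$, and likewise at each block length. The case $q=1$ is the erasure bound, and the case $q=2$ is (1). Equivalently, the gap $(1-d)\log q-C_q(d)$ between the erasure and deletion capacities cannot decrease when $q$ is replaced by a multiple of $q$.

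*Deletions with memory.* The only properties of $S$ used above are its independence of the input and its mean size. Let $S$ be any random subset of $\{1,\dots,N\}$ that is independent of the input and has the same law for both alphabets. The same proof gives

$$
\max_{P(\mathbf X)}I(\mathbf X;\mathbf X_S)\le\max_{P(\mathbf A)}I(\mathbf A;\mathbf A_S)+E\{|S|\}\log K,
$$

where $\mathbf X$ is $qK$-ary, $\mathbf A$ is $q$-ary, and both have length $N$. This covers, for example, input-independent bursts of losses and a fixed number of uniformly placed deletions.

## VI. Conclusions

The Rahmati–Duman bound for the $2K$-ary i.i.d. deletion channel follows from a two-term chain rule once each symbol is read as a bit and a label. The first term is the mutual information of one binary deletion channel with the original block length. The second is at most $\log K$ per surviving symbol. No subchannels, random input lengths or estimates of the rate of convergence to capacity are required, and the inequality holds at every block length.
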